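# An elementary proof that DirectLiNGAM recovers a causal ordering in a linear non-Gaussian acyclic model

Claude

*Autonomous unpublished manuscript*

**Abstract**

DirectLiNGAM orders the variables of a linear non-Gaussian acyclic model by repeatedly selecting one that is independent of its regression residuals. The standard proof of its validity quotes the Darmois–Skitovich theorem, whose usual proof rests on theorems of Marcinkiewicz and Cramér. In this paper, we give a short proof that needs none of the three. Every non-exogenous variable shares exactly one external influence with a suitably chosen earlier variable. If it were independent of the residual of that variable, two differentiations would show the shared influence to be Gaussian. The proof requires no faithfulness, no densities and no moments beyond the second.

## 1 Introduction

Covariances alone rarely tell a cause from its effect. In [1], it was shown that a linear acyclic model becomes identifiable when its external influences are independent and non-Gaussian. This model is called LiNGAM.

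In [2], Shimizu, Hyvärinen, Kawahara and Washio introduced the algorithm DirectLiNGAM. Their main result is that exogenous variables are exactly those independent of their residuals, so that finding and removing them one at a time yields a causal order. They assumed a condition called correlation-faithfulness. In [3], the result was proved without that condition by using the Darmois–Skitovich theorem. This is the simplest complete proof that we know of, but its main difficulty lies inside the quoted theorem.

In this paper, we prove the result in the stronger form of [3] from basic properties of characteristic functions. The simplification comes from the choice of the residual to be examined. The proofs in [2, 3] use a parent of the candidate variable. We use the *earliest variable with a non-zero total effect* on it, which reduces every graph to one small calculation.

Section 2 states the theorem and reviews earlier arguments. Section 3 gives the proof and compares it with them. Section 4 discusses two examples, and Section 5 concludes.

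## 2 Background

### 2.1 The model

A LiNGAM model consists of equations

$$x_i=\sum_{h} b_{ih}x_h+e_i \qquad (i=1,\dots,p). \tag{1}$$

The external influences $e_i$ are mutually independent and non-Gaussian, with zero means and finite positive variances. A *causal order* is a list of the subscripts in which $h$ precedes $i$ whenever $b_{ih}\neq0$, and such a list is assumed to exist. A variable $x_j$ is *exogenous* if the $j$-th row of $\mathbf B=(b_{ih})$ is zero, in which case $x_j=e_j$.

For the proofs, we number the variables along a causal order. Then $\mathbf B$ is strictly lower triangular, and $\mathbf A=(\mathbf I-\mathbf B)^{-1}$ is lower triangular with unit diagonal:

$$x_i=e_i+\sum_{h<i}a_{ih}e_h. \tag{2}$$

The residual of $x_i$ regressed on $x_j$ is

$$r_i^{(j)}=x_i-\frac{\operatorname{cov}(x_i,x_j)}{\operatorname{var}(x_j)}\,x_j\qquad(i\neq j).$$

Finite variances are needed for this definition, here as in [2, 3].

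### 2.2 DirectLiNGAM and its guarantee

Let $D\ge0$ be a measure of dependence that vanishes exactly for independent pairs, such as mutual information. The guarantee concerns data that follow the model exactly, so all quantities are population quantities.

---

DirectLiNGAM algorithm [2, 3]

1. Start with an empty list $K$.
2. While more than one variable remains:

   (a) Choose a remaining $j$ that minimizes $\sum_{i\ne j}D(x_j,r_i^{(j)})$, summed over the remaining $i$.

   (b) Append $j$ to $K$, replace every other remaining $x_i$ by $r_i^{(j)}$, and discard $x_j$.

3. Append the last subscript to $K$.
4. Regress each original variable on its predecessors in $K$ by least squares.

---

**Theorem 1** *In every LiNGAM model (1), the following hold.*

*(a) A variable $x_j$ is exogenous if and only if, for each $i\ne j$, it is independent of $r_i^{(j)}$.*

*(b) If $x_j$ is exogenous, its residuals follow a LiNGAM model. A list is a causal order of that model if and only if $j$ followed by the list is a causal order of (1).*

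*(c) However ties are broken, DirectLiNGAM finds a causal order in $p-1$ rounds, and Step 4 returns $\mathbf B$.* □

Part (a) is Lemma 1 of [2], part (b) is its Lemma 2 and Corollary 1, and part (c) is its convergence guarantee. The implementation in [2] uses a nonlinear correlation as a proxy for $D$. Section 4 shows that (c) cannot be asserted for that proxy.

### 2.3 Earlier proofs

The difficult step is the "if" direction of (a). The argument for it in [2] is incomplete. It never uses non-Gaussianity, although with Gaussian influences every variable is independent of its residuals.

In [3], the step is completed by the Darmois–Skitovich theorem: if two linear forms in independent variables are independent, then each variable with non-zero coefficients in both is Gaussian. The usual proof of this theorem [4] combines finite differences with two results obtained by complex analysis. Marcinkiewicz's theorem says that a characteristic function equal to the exponential of a polynomial is Gaussian. Cramér's theorem says that independent summands of a Gaussian variable are Gaussian. A recent account of this machinery and its application to LiNGAM is [5].

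Closest to our choice of residual are [6, 7], which examine an exogenous ancestor of $x_j$. In [6], correlation-faithfulness is assumed and the Darmois–Skitovich theorem is again applied. In [7], higher moments are used and the conclusion is for generic parameters. Without such restrictions, an exogenous ancestor may reveal nothing (Section 4).

In [8], identifiability of independent component analysis was proved from second derivatives of log characteristic functions. That result concerns vectors with mutually independent components, whereas the residuals in (a) may depend on one another. In [9], causal orders are characterized by a different criterion, based on Wasserstein distances.

## 3 An elementary proof

### 3.1 Identification and removal of an exogenous variable

We use three lemmas and a corollary. Lemma 1 pairs a non-exogenous variable with one that shares a single influence with it. Lemma 2 treats such a pair. Lemma 3 and Corollary 1 describe the removal of an exogenous variable.

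**Lemma 1** *If $x_j$ is not exogenous, there are $i<j$ and $a\ne0$ such that*

$$x_j=u+v,\qquad a\,x_i=u+z,\qquad u=a\,e_i, \tag{3}$$

*where $u,v,z$ are mutually independent with zero means and finite variances, and $\operatorname{var}(v)>0$.* □

**Proof** Let $i$ be the smallest subscript with $a_{ji}\ne0$, and put $a=a_{ji}$. If $i=j$, the $j$-th row of $\mathbf A$ is that of $\mathbf I$. Then $\mathbf A(\mathbf I-\mathbf B)=\mathbf I$ forces the $j$-th row of $\mathbf B$ to be zero, contrary to the assumption. Hence $i<j$. By Eq. (2), Eq. (3) holds with

$$z=a\sum_{h<i}a_{ih}e_h,\qquad u=a\,e_i,\qquad v=\sum_{h>i}a_{jh}e_h.$$

These involve disjoint sets of influences, and $v$ contains $e_j$ with coefficient one. ∎

Write $\varphi_y(t)=E\exp(\sqrt{-1}\,ty)$ for the characteristic function of $y$. It determines the distribution of $y$. If $y$ has zero mean and finite variance, then $\varphi_y$ is twice continuously differentiable, with $\varphi_y(0)=1$, $\varphi_y'(0)=0$ and $\varphi_y''(0)=-\operatorname{var}(y)$. These textbook facts [10, Ch. XV] are the only results our proof quotes.

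The next lemma is an easy special case of the Darmois–Skitovich theorem. We prove it by the classical differentiation argument, familiar from the finite-variance case of the Kac–Bernstein theorem [11, 12] and from [8].

**Lemma 2** *Let $u,v,z$ be mutually independent with zero means and finite variances, and let $0<\beta<1$. If $x=u+v$ is independent of $r=u+z-\beta x$, then $u$ is Gaussian.* □

**Proof** Put $\alpha=1-\beta$, $f=\varphi_u$ and $g=\varphi_v$. Since $sx+tr=(s+\alpha t)u+(s-\beta t)v+tz$, the two independence assumptions give

$$f(s+\alpha t)\,g(s-\beta t)\,\varphi_z(t)=f(s)\,g(s)\,\varphi_r(t). \tag{4}$$

Let $J$ be the largest open interval around $0$ on which $fg$ has no zero, and define $F=f'/f$ and $G=g'/g$ on $J$. Fix $c\in J$. For $(s,t)$ near $(c,0)$, no factor in Eq. (4) vanishes, and the logarithmic derivative in $s$ gives

$$F(s+\alpha t)+G(s-\beta t)=F(s)+G(s).$$

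Differentiate in $t$, and then set $s=c+\beta t$:

$$\alpha F'(c+t)=\beta G'(c)\qquad\text{for all small }t. \tag{5}$$

Thus $F'$ is locally constant, hence constant on $J$. Taking $t=0$ shows that $G'$ is constant too. The values at $0$ now give $F(s)=-\operatorname{var}(u)s$ and $G(s)=-\operatorname{var}(v)s$, so

$$f(s)=\exp\{-\operatorname{var}(u)s^2/2\},\qquad g(s)=\exp\{-\operatorname{var}(v)s^2/2\}\qquad(s\in J).$$

At a finite endpoint of $J$, the product $fg$ would be zero by maximality and positive by continuity. Hence $J=\mathbb R$, and $u$ is Gaussian. ∎

**Lemma 3** *If $x_j$ is exogenous, its residuals are independent of it and follow the LiNGAM model*

$$r_i^{(j)}=\sum_{h\ne j}b_{ih}\,r_h^{(j)}+e_i\qquad(i\ne j). \tag{6}$$

□

**Proof** Taking the residual on $x_j=e_j$ is a linear operation that sends $x_j$ to zero and fixes every $e_i$ with $i\ne j$. Applying it to Eq. (1) gives Eq. (6). The coefficient matrix is $\mathbf B$ without its $j$-th row and column, which is still strictly lower triangular. Solving Eq. (6) therefore expresses the residuals through the $e_i$ with $i\ne j$, so they are independent of $x_j$. ∎

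**Corollary 1** *If $x_j$ is exogenous, a list is a causal order of (6) if and only if $j$ followed by that list is a causal order of (1).* □

**Proof** No subscript is required to precede $j$, and the coefficients among the other subscripts are the same in both models. ∎

### 3.2 Validity of DirectLiNGAM

**Proof of Theorem 1** (a) An exogenous variable is independent of its residuals by Lemma 3. If $x_j$ is not exogenous, take $i,a,u,v,z$ from Lemma 1. Then

$$a\,r_i^{(j)}=u+z-\beta x_j,\qquad \beta=\frac{\operatorname{cov}(ax_i,x_j)}{\operatorname{var}(x_j)}=\frac{\operatorname{var}(u)}{\operatorname{var}(u)+\operatorname{var}(v)}\in(0,1).$$

Since $u=ae_i$ is non-Gaussian, Lemma 2 shows that $x_j$ and $r_i^{(j)}$ are dependent.

(b) This is Lemma 3 and Corollary 1.

(c) By (a), the sum in Step 2(a) is zero for exogenous variables and positive for all others. An exogenous variable exists by acyclicity, so the algorithm selects one. By (b) and induction on $p$, the final list $K$ is a causal order.

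The predecessors of $x_i$ in $K$ thus include every $x_h$ with $b_{ih}\ne0$. By Eq. (2) for the order $K$, they are uncorrelated with $e_i$. Their covariance matrix is nonsingular, because $\mathbf A$ is invertible and the influences have positive variances. Hence the least squares coefficients in Step 4 are exactly the $b_{ih}$. ∎

### 3.3 Comparison with the standard proof

The proof above differs from [3] by more than writing out a citation. The argument of [3] establishes the following statement, which [2] asserts under faithfulness:

> (P) If $b_{ji}\ne0$ and $\operatorname{cov}(x_i,x_j)\ne0$, then $x_j$ and $r_i^{(j)}$ are dependent.

Any proof of (P) also proves a form of Cramér's theorem, namely that two influences of the kind allowed in the model never have a Gaussian sum. Indeed, suppose that $S=e_1+e_2$ were Gaussian. Take an independent copy $(e_3,e_4)$ of $(e_1,e_2)$, put $S'=e_3+e_4$, and consider

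$$x_1=e_1,\qquad x_2=x_1+e_2,\qquad x_3=e_3,\qquad x_4=x_2+x_3+e_4.$$

Then $x_4=S+S'$ and $r_2^{(4)}=(S-S')/2$ would be jointly Gaussian and uncorrelated, hence independent, contradicting (P).

Theorem 1 needs only one dependent residual, so it does not require (P). In this model, Lemma 1 selects $x_1$ rather than $x_2$. In general, the shared part $u$ is a multiple of a single influence, so no Gaussian sum has to be decomposed and Cramér's theorem is not needed. Moreover, only two factors in Eq. (4) involve both $s$ and $t$. This is why Eq. (5) yields a quadratic exponent at once, without Marcinkiewicz's theorem.

## 4 Examples

We first illustrate why faithfulness is unnecessary. Let

$$x_1=e_1,\qquad x_2=x_1+e_2,\qquad x_3=x_2-x_1+e_3.$$

The two paths from $x_1$ cancel, so $x_3=e_2+e_3$ is independent of $r_1^{(3)}=x_1$. Its only exogenous ancestor therefore fails to show that $x_3$ is not exogenous. Lemma 1 selects $i=2$, with $z=e_1$, $u=e_2$ and $v=e_3$. The cancelled influence is collected in $z$, which disappears in the first differentiation of Eq. (4).

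We next explain the requirement on $D$. The statistic implemented in [2] sums terms of the form

$$|\operatorname{corr}(\tanh r,\,x)|+|\operatorname{corr}(r,\,\tanh x)|,$$

and its authors note that its vanishing is weaker than independence. Let $x_1=e_1$ and $x_2=x_1+e_2$, with both influences uniform on $[-1,1]$. Then $r=r_1^{(2)}=(e_1-e_2)/2$. Exchanging $e_1$ and $e_2$ fixes $x_2$ and negates $r$. Replacing $(e_1,e_2)$ by $(-e_2,-e_1)$ fixes $r$ and negates $x_2$. Both maps preserve the distribution, so both correlations are zero. The statistic thus vanishes for $x_2$ as well as for $x_1$, and cannot determine their order.

## 5 Conclusion

We gave a self-contained proof that DirectLiNGAM recovers a causal order and the connection strengths of every LiNGAM model with finite variances. The theorem is due to [2, 3], and the differentiation technique is classical. Our contribution is the reduction in Lemma 1, which we have not seen used for this purpose. It lets that technique replace the Darmois–Skitovich theorem without any additional assumption.
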